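# A SHORT PROOF OF THE WATSON–LEADBETTER THEOREM ON THE MINIMUM MEAN INTEGRATED SQUARE ERROR

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Watson and Leadbetter [7] found the least mean integrated square error (M.I.S.E.) with which a square integrable density can be estimated using a square integrable kernel. They also found its asymptotic value when the characteristic function decreases algebraically or exponentially, in the senses (3.1) and (4.1)–(4.2) below. We prove these results under the original hypotheses and with the original constants. The exact formula is derived in the standard way, and the simplification lies in the asymptotic theorems. After one change of scale, each of the two limits follows from a single use of dominated convergence. The same device handles their estimators of algebraic and exponential type. It also shows that, given the upper bound (4.1), their condition (4.2) is necessary as well as sufficient.

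**1. Introduction.** Let $x_1,\dots,x_n$ be independent observations from a square integrable density $f$. For a real square integrable kernel $\delta_n$, put

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\delta_n(x-x_j),\qquad J_n=E\int(\hat f_n(x)-f(x))^2\,dx. \tag{1.1}$$

Let $J_n^*$ be the infimum of $J_n$ over all such kernels, which may depend on $f$. The main result of [7] is the determination of $J_n^*$: exactly in (2.1) below, and asymptotically in (3.2) and (4.3), for two classes of densities modelled on those of Parzen [5].

The exact formula has often been rederived. It is the analogue of the Wiener filter (see Efromovich [4], Appendix B), and a proof of a few lines, by minimizing at each frequency, is reproduced by Thornton ([6], Proposition 3). We use that argument, phrased as a projection, and claim no improvement on it.

The asymptotic theorems take more work in [7], where the integral for $J_n^*$ is compared with a model integral. In the algebraic case this involves a truncation and four separately estimated terms. In the exponential case the difference from the Cauchy model is bounded and the model integral is then evaluated. The extension to exponential decrease of degree $r$, which covers the normal law, is stated with its proof omitted.

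Among later writers, Davis [3] studied the M.I.S.E. of the Fourier integral estimator. Chacón, Montanero and Nogales [1] bounded the rates of superkernel estimators. Cline [2] obtained precise asymptotics for characteristic functions that behave like a regularly varying function times a Fourier series, a class wider than (3.1). I know [2] only from its abstract and [3] only from later accounts, so the comparison of proofs made here is with [7].

The proof below needs no model integral. We measure frequency in units of the point $v$ at which the assumed rate of decrease brings $|\Phi_f|^2$ down to about $1/n$. The integrand then converges as it stands in the algebraic case. In the exponential case its integral over $(0,1)$ is exactly one minus the quantity assumed to tend to zero. The substitution $t=vs$ is not new, and occurs in [7] in the treatment of particular terms. The saving comes from making it at the outset, in the whole integral.

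Integrals without limits extend over the real line. We write $\Phi_g(t)=\int e^{ixt}g(x)\,dx$, in the $L^2$ sense where necessary, and

$$q=|\Phi_f|^2,\qquad w=\Phi_{\delta_n},\qquad m=n-1. \tag{1.2}$$

Thus $q$ is even and continuous, $0\le q\le1$, and $\int q=2\pi\int f^2<\infty$. The letters $C$ and $c$ denote positive constants, independent of $n$ and of the variable of integration, which may change from line to line.

Section 2 gives the exact formula and its rescaled form. Sections 3 and 4 treat algebraic and exponential decrease. The main result is fully proved by Sections 2, 3A and 4A, and the other subsections concern particular estimators and the converse.

**2. The minimum M.I.S.E.**

THEOREM. *For every square integrable density $f$ and every $n\ge1$, the M.I.S.E. is minimized by exactly one kernel, up to null sets. Its transform $w^*$ and its M.I.S.E. are given by*

$$w^*=\frac{nq}{1+mq},\qquad 2\pi J_n^*=\int\frac{q(1-q)}{1+mq}\,dt. \tag{2.1}$$

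PROOF. The variable $Z(t)=n^{-1}\sum_j e^{itx_j}$ has mean $\Phi_f(t)$ and variance $(1-q)/n$, so $E|Z|^2=(1+mq)/n>0$. By the theorems of Parseval and Tonelli,

$$2\pi J_n=\int E|wZ-\Phi_f|^2\,dt. \tag{2.2}$$

For fixed $t$, the integrand is least precisely when $wZ$ is the orthogonal projection of the constant $\Phi_f(t)$ on the line spanned by $Z$. Since $E(\Phi_f\bar Z)=q$, this gives $w=q/E|Z|^2=w^*$, with squared distance $q-q^2/E|Z|^2=q(1-q)/(1+mq)$. Finally, $w^*$ is even and $0\le w^*\le\min(1,nq)$, so it is the transform of a real square integrable kernel. ∎

THE CHANGE OF SCALE. By (2.1), $2\pi mJ_n^*$ is the integral of $(1-q)\,mq/(1+mq)$. Deleting the factor $1-q$ alters this integral by at most $\int q$. Putting $t=vs$, we have for any $v=v_n>0$

$$\frac{\pi m}{v}J_n^*=\int_0^\infty g_n(s)\,ds+O(1/v),\qquad g_n(s)=\frac{mq(vs)}{1+mq(vs)}. \tag{2.3}$$

There is a similar identity for other estimators. Suppose $w$ is real, even, square integrable and bounded uniformly in $n$. The integrand of (2.2) is variance plus squared bias, namely $w^2(1-q)/n+q(1-w)^2$. Deleting $1-q$ as before gives

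$$\frac{\pi n}{v}J_n=\int_0^\infty w(vs)^2\,ds+\int_0^\infty nq(vs)\,(1-w(vs))^2\,ds+O(1/v). \tag{2.4}$$

**3. Algebraic decrease.** Throughout this section we assume that, for some $p>\frac12$,

$$L(t)=|t|^{2p}q(t)\to K\in(0,\infty)\qquad\text{as } |t|\to\infty. \tag{3.1}$$

Smaller $p$ cannot occur, because $q$ is integrable. Since $L$ is continuous, it is bounded.

**3A.** *The optimum estimator.*

THEOREM. *Under* (3.1),

$$n^{1-1/(2p)}J_n^*\to\frac{K^{1/(2p)}}{2\pi}\int\frac{dt}{1+|t|^{2p}}. \tag{3.2}$$

PROOF. Take $v=(Km)^{1/(2p)}$, so that $mq(vs)=s^{-2p}L(vs)/K$. For each $s>0$ we then have $g_n(s)\to(1+s^{2p})^{-1}$, while $g_n(s)\le\min(1,Cs^{-2p})$. Dominated convergence in (2.3) gives (3.2). ∎

**3B.** *Estimators of algebraic type.* The next statement combines the two theorems of Section 3B of [7], and its proof is essentially the one given there.

THEOREM. *Assume* (3.1). *Let $h$ be real, even, bounded and square integrable, with $M=\int(1-h(t))^2|t|^{-2p}\,dt<\infty$. Let $w(t)=h(Dn^{-1/(2u)}t)$, where $D>0$ and $0<u\le p$. Then*

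$$n^{1-1/(2u)}J_n\to\frac1{2\pi D}\int h^2+\begin{cases}KD^{2p-1}M/(2\pi),&u=p,\\[2pt]0,&u<p.\end{cases} \tag{3.3}$$

PROOF. Take $v=n^{1/(2u)}/D$ in (2.4). Then $w(vs)=h(s)$ and $nq(vs)=D^{2p}n^{1-p/u}s^{-2p}L(vs)$. The first integral is $\frac12\int h^2$. By dominated convergence the second is $D^{2p}n^{1-p/u}(\frac12KM+o(1))$. ∎

**3C.** *Attainment of the optimum.* Choose $u=p$, $D=K^{-1/(2p)}$ and $h(t)=(1+|t|^{2p})^{-1}$. Then $h^2+(1-h)^2|t|^{-2p}=h$, so the limits (3.2) and (3.3) agree and $J_n/J_n^*\to1$.

**4. Exponential decrease.** Let $A,\rho,r>0$. The two conditions of [7] are

$$|\Phi_f(t)|\le Ae^{-\rho|t|^r}\quad\text{for all } t, \tag{4.1}$$

$$I(v)=\int_0^1\frac{ds}{1+e^{2\rho v^r}q(vs)}\to0\quad\text{as } v\to\infty. \tag{4.2}$$

We treat all $r$ together. The case $r=1$ is that of Sections 4A–4C of [7], and $0<r\le2$ is that of their Section 4D.

**4A.** *The optimum estimator.*

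THEOREM. *Under* (4.1) *and* (4.2),

$$\frac{n}{(\log n)^{1/r}}J_n^*\to\frac1{\pi(2\rho)^{1/r}}. \tag{4.3}$$

PROOF. For $m\ge2$, define $v>0$ by $e^{2\rho v^r}=m$. Then $\int_0^1g_n=1-I(v)$ identically. For $s>1$, (4.1) gives $g_n(s)\le mq(vs)\le A^2m^{1-s^r}$. This bound is integrable over $(1,\infty)$ and decreases to zero as $m$ increases, so $\int_1^\infty g_n\to0$. Hence (2.3) reads

$$\frac{\pi m}{v}J_n^*=1-I(v)+o(1),\qquad v=\Big(\frac{\log m}{2\rho}\Big)^{1/r}, \tag{4.4}$$

and (4.2) gives (4.3). ∎

**4B.** *Estimators of exponential type.* For $r=1$ the following is the theorem of Section 4B of [7].

THEOREM. *Assume* (4.1). *Let $h$ be real, bounded and square integrable, with $|1-h(x)|\le Cx$ for $0\le x\le1$. Let $w(t)=h(Dn^{-b}e^{\alpha|t|^r})$, where $D>0$, $b>\frac12$ and $0<\alpha\le2\rho b$. Then*

$$\frac{n}{(\log n)^{1/r}}J_n\to\frac1\pi\Big(\frac b\alpha\Big)^{1/r}. \tag{4.5}$$

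PROOF. Take $v=(\alpha^{-1}b\log n)^{1/r}$, with $n$ so large that $b\log n\ge1$. Then $w(vs)=h(y_n(s))$, where $y_n(s)=Dn^{b(s^r-1)}$. It suffices to show that the two integrals in (2.4) tend to $1$ and $0$ respectively.

On $(0,1)$ we have $h(y_n(s))\to1$ boundedly. On $(1,\infty)$,

$$y_n'(s)\ge Drb\,(\log n)\,s^{r-1}e^{s^r-1}\ge c\log n,$$

so that $\int_1^\infty h(y_n(s))^2\,ds\le(c\log n)^{-1}\int h^2\to0$. Thus $w$ is square integrable and the first integral tends to $1$.

Next, (4.1) and $\alpha\le2\rho b$ give $nq(vs)\le A^2n^{1-s^r}$. Also $|1-h(x)|\le C\min(1,x)$ for all $x>0$. The second integrand is therefore at most

$$Cn^{1-s^r}\min\big(1,n^{2b(s^r-1)}\big)\le Cn^{-\gamma|1-s^r|},\qquad\gamma=\min(1,2b-1)>0.$$

The last bound is integrable over $(0,\infty)$ and decreases to zero for $s\ne1$, so the second integral tends to $0$. ∎

**4C.** *Attainment of the optimum.* When $\alpha=2\rho b$, the limits (4.3) and (4.5) coincide. Under (4.1) and (4.2), every estimator of Section 4B with this value of $\alpha$ therefore satisfies $J_n/J_n^*\to1$.

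**4D.** *A converse.*

THEOREM. *If* (4.1) *and* (4.3) *hold, then so does* (4.2).

PROOF. Only (4.1) was used to obtain (4.4). Hence (4.3) implies $I(v_m)\to0$, where now $v_m=((\log m)/(2\rho))^{1/r}$. For $v_m\le v\le v_{m+1}$,

$$vI(v)=\int_0^v\frac{dt}{1+e^{2\rho v^r}q(t)}\le v_mI(v_m)+(v-v_m).$$

Thus $I(v)\le I(v_m)+1-v_m/v_{m+1}$, which tends to zero. ∎

**General conclusions.** Both asymptotic laws for $J_n^*$ are read from the one identity (2.3), and they differ only in the limiting shape of the rescaled filter $g_n$. Under (3.1) this shape is $(1+s^{2p})^{-1}$. Under (4.1) and (4.2) it is the indicator of $(0,1)$, the limit being taken in $L^1$. Every estimator of Section 4B also rescales to that indicator, which explains why $h$ appears in (3.3) but not in (4.5).
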